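# The Interaction Order of the Query Sets the Width Scaling Law of Sparse Token Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wei, Hsu and Lee showed that a one-layer transformer of logarithmic width learns to average $q$ queried tokens out of $T$. Their model receives the query after a $q\times q$ Gram matrix has been inverted for it. We determine how much this preprocessing matters. Say that a query encoding has *order* $k$ if it is a sum of terms that each depend on at most $k$ queried positions. For fixed $k\le q-2$, we prove that the best relative loss at positional width $m$ is $\Theta((q/m)^k)$, over all encodings and weights, until $m$ becomes linear in $T$. For fixed $q$, vanishing loss takes width $\Theta(T)$ at every order up to $q-2$, and width $\Theta(\log T)$ at order $q-1$. Small constant loss on every query takes width $(\log T)^{1+2/k}$ when $k\le q-2$, up to a $\log\log T$ factor. Gradient descent with a suitably scaled stochastic encoding attains the optimal average-case rate.

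## 1 Introduction

A basic use of attention is to pick a few tokens out of a long context. The sparse averaging task of Sanford, Hsu and Telgarsky [1] isolates this operation: given $T$ tokens in $\mathbb R^d$ and a set $y$ of $q$ positions, return the mean of the tokens in $y$. Wang, Wei, Hsu and Lee [2] studied a distributional version, *sparse token selection* ($\mathrm{STS}_q$). They proved that gradient descent (GD) trains a transformer of width $O(d+q\log T)$ to arbitrarily small loss. A fully-connected network (FCN) needs width $Td$ to do the same.

The set $y$ reaches the transformer as a vector $e_y$, and [2] builds this vector in two ways:
$$e_y=\sum_{i\in y}e_i\quad\text{(one-hot positions)},\qquad e_y=E_y(E_y^\top E_y)^{-1}\mathbf 1\quad\text{(near-orthogonal positions)}.$$
Here $E_y$ collects the positional encodings $e_i$ with $i\in y$. In the first formula the queried positions do not interact. The second couples all of them, and it is evaluated outside the model. So the step from linear to logarithmic width changes the query as well as the positions. This raises a question:

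> *Q: How many of the queried positions must interact inside the query before a narrow attention head can select them?*

For vanishing loss, the answer is all but one. Below that threshold, the number of interacting positions is exactly the exponent with which the loss decays in the width.

### 1.1 Our contributions

**The order of the query is the scaling exponent.** For fixed $k\le q-2$, the optimal relative loss is $\Theta((q/m)^k)$ (Theorem 1). The lower bound allows arbitrary encodings, content-dependent attention, and real weights of any size.

**Exact selection has three regimes.** For fixed $q$, the necessary and sufficient width is linear in $T$ up to order $q-2$ and logarithmic at order $q-1$ (Theorem 2). At order $q$ it is known to be constant.

**A truncated inverse is nearly optimal in the worst case.** The first $k$ terms of the Neumann series for the inverse in [2] handle every query at width $O((\log T)^{1+2/k})$. No encoding of order $k\le q-2$ saves more than a $\log\log T$ factor (Theorem 3).

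**The optimal rate is learnable.** With a suitable stochastic encoding, GD from zero initialization reaches relative loss $(O(q/m))^k$ (Theorem 4).

The table lists the resulting positional widths for fixed $q$ and small $\epsilon$.

| Order | Average loss $\epsilon$ | Small constant loss on every query | Vanishing loss |
|---|---|---|---|
| $k\le q-2$ | $\Theta(\min\{\epsilon^{-1/k},T\})$ | $(\log T)^{1+2/k}$, up to $\log\log T$ | $\Theta(T)$ |
| $k=q-1$ | $O(\min\{\epsilon^{-1/k},\log T\})$ | $\Theta(\log T)$ | $\Theta(\log T)$ |
| $k=q$ (known) | $\le 2q$ | $\le 2q$ | $\le 2q$ |

### 1.2 Related works

**Sparse token selection.** The constructions of [1] allow any function of $y$ as the query. They use either the dual certificates of Candès and Tao [3] or, with unlimited precision, a cyclic polytope of dimension $O(q)$. The lower bounds of [1] for attention on this task do not grow with $T$. Later work treats sample complexity [4] and training for a broader class of teachers [5]. To our knowledge, the tradeoff between width and the order of the query has not been studied.

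**Retrieval and superposition.** The dimension needed to rank any $q$ items first is studied in [6, 7, 8]. In particular, [7] shows that a summed query ranks correctly in dimension $O(q^2\log T)$. Averaging is harder than ranking because the selected logits must also agree. Garg, Kleinberg and Peng [9] give nearly tight worst-case bounds for reading a sparse vector linearly from a linear encoding, using Alon's rank bound [10]. Liu, Liu and Gore [11] find a $1/m$ loss law in a toy model of superposition. These are the closest analogues of our case $k=1$.

**Set encoders.** An encoding of order $k$ is a $k$-ary Janossy pooling of the queried indices [12]. The dimension bounds of [13] for such poolings concern universality, with a general decoder. Here the decoder is one attention head.

**Techniques.** Lemma 2 adapts the exhaustion argument behind Nikishin's factorization theorem [14]. It is related to structural results for the truncated square loss [15, 16]. Lemma 3 is a version of Barvinok's tensor-power argument [17]. The case $q=2$ of Theorem 2 is closely related to the classical bounds on acute sets [18, 19].

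### 1.3 Outline of this paper

Section 2 defines the model and the order of a query. Section 3 states the theorems and explains the ideas. Appendix A collects tools, Appendix B discusses limitations, and Appendices C–F contain the proofs.

## 2 Settings

**Notations:** We write $v(j)$ for the $j$-th entry of $v\in\mathbb R^T$, $\|v\|$ for its Euclidean norm, and $\|v\|_A=\max_{j\in A}|v(j)|$. Logarithms are natural. The constants $c_0,C_0,C_1,\dots$ are absolute and positive.

### 2.1 The task and the architecture

Throughout, $d\ge2$ and $2\le q\le T/2$. The columns $x_1,\dots,x_T$ of $X$ are independent $\mathcal N(0,I_d)$ vectors. The query $y$ is an independent uniform $q$-subset of $[T]$, with indicator vector $Y$. We call its elements *targets*. The task is to output $\mathrm{STS}_q(X,y)=XY/q$.

Let $E=[e_1,\dots,e_T]\in\mathbb R^{m\times T}$ and $e_y\in\mathbb R^m$. We call $m$ the *positional width*. The model is that of [2]:
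$$f(X,y)=VZ\,\mathrm{softmax}(Z^\top Wz_{\rm query}),\qquad Z=\begin{bmatrix}X\\E\end{bmatrix},\quad z_{\rm query}=\begin{bmatrix}x_{\rm query}\\e_y\end{bmatrix},$$
where $x_{\rm query}$ is a fixed vector. Its *relative loss* on the query $y$ is
$$r(y)=\frac qd\,\mathbb E_X\|f(X,y)-\mathrm{STS}_q(X,y)\|^2 .$$
The zero predictor has $r(y)=1$, and the population loss of [2] is $\frac d{2q}\mathbb E_y r(y)$. If $W=\mathrm{diag}(0,CI_m)$ and $V=[\alpha I_d\ \ 0]$, then
$$r(y)=q\,\big\|\alpha\,\mathrm{softmax}(CE^\top e_y)-Y/q\big\|^2. \tag{1}$$

### 2.2 The order of a query encoding

**Definition 1.** A query encoding has *order* $k$ if there are vectors $u_S\in\mathbb R^m$ such that, for all $y$,
$$e_y=\sum_{S\subseteq y,\ |S|\le k}u_S .$$

The plain sum has order $1$, and every encoding has order $q$. A polynomial map of degree $k$ applied to a sum of index embeddings has order $k$, however large its hidden dimension.

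**Definition 2.** Let
$$R_k(m)=\inf\mathbb E_y r(y),\qquad R_k^{\max}(m)=\inf\max_y r(y),$$
where the infima range over $E,W,V,x_{\rm query}$ and all query encodings of order $k$. Let $m_k^\star$ be the least $m$ with $R_k(m)=0$.

Both losses are nonincreasing in $m$. They vanish together because there are finitely many queries.

## 3 Main results

### 3.1 Warm-up: summed queries

Take unit vectors $e_j$, the query $e_y=\sum_{i\in y}e_i$, and the weights in (1). If $y=\{i,j\}$, the two targets automatically have equal logits. They beat another position $l$ exactly when $\langle e_i-e_l,e_j-e_l\rangle>0$. So we need a point set in which every angle is acute, and random sign vectors provide one in dimension $O(\log T)$ [19].

If $y=\{i,j,l\}$, equal logits at $i$ and $j$ mean $\langle e_i,e_l\rangle=\langle e_j,e_l\rangle$. Imposing this on all triples of distinct points forces a regular simplex, so $m\ge T-1$.

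The results below show that this jump survives arbitrary weights and approximate equalities, and that it recurs at every order.

### 3.2 The scaling law

**Theorem 1 (Average-case loss).** Let $1\le k\le q-2$, $m\ge q$ and $T\ge C_1k^3m$. Then
$$\Big(\frac{c_0\,q}{k^6m}\Big)^k\le R_k(m)\le\Big(\frac{C_0\,q}{m}\Big)^k .$$
The upper bound holds for all $T$, all $m$ and all $1\le k\le q$.

For the upper bound, we hash positions into about $m/(2k+1)$ buckets and place each bucket on a moment curve. A truncated product gives a query of order $k$ that selects exactly the targets in every bucket containing at most $k$ of them. An overloaded bucket switches itself off, so only its own targets are lost.

The lower bound starts with a reduction to positional logits. Write $Wz_{\rm query}=(b_y,w_y)\in\mathbb R^d\times\mathbb R^m$ and put $\ell_y=E^\top w_y$. The map $y\mapsto\ell_y$ has order $k$. Let $\mathcal K$ be the span of $\mathbf 1$ and all the $\ell_y$, so $\dim\mathcal K\le m+1$.

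**Lemma 1 (Reduction to positional logits).** For every $y$ there is $t_y\in\mathbb R$ such that $F_y=\ell_y-t_y\mathbf 1$ satisfies $\|e^{F_y}-Y\|^2\le4q\,r(y)$. The exponential is taken entrywise.

We then take finite differences of the logits by exchanging blocks of targets. The $(k+1)$-fold difference is zero. Since target logits nearly agree, a small $s$-fold difference at the exchanged positions implies a small $(s-1)$-fold difference at fresh positions. Since $\mathcal K$ has low dimension, smallness at fresh positions transfers back to exchanged positions, at a cost of $O_k(m/q)$. After $k$ transfers, a model with too small a loss would have similar logits on targets and non-targets, which is a contradiction.

The loss gives no control over the size of rare logits, so the transfer must work for a truncated square. Lemma 2 provides this.

**Consequence for the separation from FCNs.** Theorem 3 of [2] shows that an FCN with first-layer width below $Td$ has relative loss $\Omega(1/(dT))$. For fixed $d$, $q$ and $k\le q-2$, a transformer reaches that accuracy at width $\Theta(T^{1/k})$. The exponential separation at this accuracy therefore depends on a query of order at least $q-1$. At constant accuracy, even the plain sum works at a width independent of $T$.

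### 3.3 Exact selection

**Theorem 2 (Three regimes).** Fix $q\ge2$. As $T\to\infty$,
$$m_k^\star=\Theta(T)\quad(1\le k\le q-2),\qquad m_{q-1}^\star=\Theta(\log T),\qquad m_q^\star\le2q .$$
Moreover, $R^{\max}_{q-1}(m)<1/(256q)$ already requires $m=\Omega(\log T)$.

The bound on $m_q^\star$ is the known cyclic polytope construction [1, 7]. The middle regime comes from the invariance of softmax under shifts. The proof of Theorem 1 needs $k+1$ targets for the differences and one more to fix the shift. At $k=q-1$ no target is left over, and a construction based on perfect hashing uses this freedom.

### 3.4 Accuracy on every query

**Theorem 3 (Worst-case loss).** Fix $q$ and $1\le k\le q-2$. There are $c_q,C_q>0$ such that, for large $T$ and $\log T\le m\le T^{1/5}$,
$$c_q\min\Big\{1,\ (\log T)^2\Big(\frac{\log T}{m\log m}\Big)^k\Big\}\le R_k^{\max}(m)\le C_q(\log T)^2\Big(\frac{\log T}{m}\Big)^k .$$

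The upper bound uses Rademacher positions and the truncated inverse
$$e_y=E_y\sum_{s=0}^{k-1}(I-E_y^\top E_y)^s\,\mathbf 1. \tag{2}$$
This is the plain sum for $k=1$, and it tends to the query of [2] as more terms are kept. The factor $(\log T)^2$ arises because suppressing $T$ non-targets takes a logit gap of order $\log T$, which magnifies any disagreement among targets. In particular, a summed query needs width about $\log^3T$ to handle all triples, but only $\log T$ to handle all pairs.

### 3.5 Learning with gradient descent

For each example, draw a fresh hash function for the construction of Theorem 1 and a uniform signed permutation matrix $O$. Give the model $Oe_j$ and $\lambda Oe_y$, where $\lambda>0$ is a fixed scale, and set $x_{\rm query}=0$. The objective is $\mathcal L=\frac12\mathbb E\|f-\mathrm{STS}_q\|^2$, with the expectation over the encoding outside the square.

**Theorem 4 (Joint training).** Let $1\le k\le q$, $\epsilon=(C_0q/m)^k\le1/4$ and $\eta\in(0,1]$. Suppose
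$$t_*=2+\Big\lceil\frac{2q}{\eta}\log\frac1\epsilon\Big\rceil,\qquad\lambda\ge\frac{C_2T}{\eta}\sqrt{m\log(Tt_*/\epsilon)} .$$
Run GD on all entries of $W$ and $V$, from zero, with step size $\eta$. After $t_*$ steps the expected relative loss is at most $3\epsilon$.

The lower bound of Theorem 1 holds for every realization of the encoding. So, in the range of that theorem, this rate is optimal for fixed $k$.

## 4 Conclusion

The width needed for sparse token selection depends sharply on the computation that precedes attention. Each additional order of interaction in the query gains one power of the width in the loss, up to order $q-2$. Vanishing loss at sublinear width first becomes possible at order $q-1$. It would be interesting to know how the exponent changes with several heads, and whether GD can find an optimal encoding when the encoding is trained too.

## A Backgrounds and preliminaries

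### A.1 Standard facts

Put $\phi(x)=\min\{1,x^2\}$. For $A\subseteq[T]$, let
$$\Phi_A(v)=\sum_{j\in A}\phi(v(j)),\qquad N_A(v)=\#\{j\in A:|v(j)|\ge1\}.$$
For a random variable $\xi$, let $\|\xi\|_\phi=(\mathbb E\phi(\xi))^{1/2}$. This satisfies the triangle inequality because $\min\{1,|x|\}$ is subadditive.

**Fact 1.** If $\dim\mathcal K\le m+1$ and $\Omega$ is a uniform $n$-subset of $[T]$, then
$$\mathbb E\sup_{v\in\mathcal K}\Big|\frac{N_\Omega(v)}n-\frac{N_{[T]}(v)}T\Big|\le C_3\sqrt{m/n}.$$

Indeed, $\{|v|\ge1\}$ is a disjoint union of two sets from a half-space class of VC dimension at most $m+2$. The VC inequality [20, Theorem 8.3.23] gives the bound for sampling with replacement. Sampling without replacement can only decrease the expectation of a convex function of the empirical measure [21, 22].

**Fact 2 (Kiefer–Wolfowitz; [23, Theorem 21.1]).** Let $\mathcal F$ be a space of dimension $D\ge1$ of real functions on a finite set. There is a probability measure $\mu$ on at most $D(D+1)/2$ points such that $\max g^2\le D\int g^2d\mu$ for all $g\in\mathcal F$.

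**Fact 3 (Efron–Stein; [24, Theorem 3.1]).** Let $L$ be a square-integrable function of independent variables, and let $L^{(i)}$ result from resampling the $i$-th one. Then $\mathrm{Var}\,L\le\sum_i\mathbb E(L-L^{(i)})_+^2$.

### A.2 Finite differences

Let $H:I_1\times\dots\times I_n\to\mathcal K$, and take two points $\mathbf i,\mathbf i'$ of the product. Define $H_0=H(\mathbf i)$ and
$$H_s=H_{s-1}-H'_{s-1},$$
where $H'_{s-1}$ is $H_{s-1}$ with $i_s$ replaced by $i'_s$. All these vectors lie in $\mathcal K$. We use three properties.

- **(D1)** $H_{s-1}$ does not depend on $i'_s$.
- **(D2)** $H'_{s-1}$ is a signed sum of $2^{s-1}$ values of $H$, all at points with $s$-th coordinate $i'_s$.
- **(D3)** Let $y_0,\Omega_1,\dots,\Omega_{k+1}$ be disjoint, and consider queries $y(\mathbf i)=y_0\cup A_1^{i_1}\cup\dots\cup A_{k+1}^{i_{k+1}}$ with $A_s^i\subseteq\Omega_s$. If the encoding has order $k$ and $H(\mathbf i)$ is a fixed linear image of $\ell_{y(\mathbf i)}$, then $H_{k+1}=0$.

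For (D3), a set $S$ with $|S|\le k$ misses some $\Omega_s$, so the indicator of $S\subseteq y(\mathbf i)$ does not depend on $i_s$.

## B Limitation and discussion

The results concern one head and $d\ge2$. The lower bounds use $m$ only through $\dim\mathcal K\le m+1$, so they also hold for arbitrarily wide encodings when $\operatorname{rank}W\le m$.

The convergence theorem for stochastic encodings in [2] averages the model's *output* over encodings before computing the loss. That predictor is a mixture of many heads, and our lower bounds do not cover it. They do cover the model obtained by fixing one encoding after training, as [2] proposes.

The two bounds in Theorem 1 differ by a factor $k^{O(k)}$, up to constants. Theorem 3 leaves a factor $\log m$ in the width. We do not determine the average loss at order $q-1$ below the logarithmic threshold. Theorem 4 uses population gradients and a designed encoding. Its large scale $\lambda$ makes attention saturate in one step, and it makes no claim about small scales.

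## C Proof details in Section 3.2

### C.1 The upper bound

Take $C_0=2000$. We may assume $m\ge C_0q$, since otherwise $V=0$ suffices. Let $B=\lfloor m/(2k+1)\rfloor\ge m/(6k)$, and let $h:[T]\to[B]$ be uniformly random.

Use $B$ coordinate blocks of size $2k+1$, and set any leftover coordinates to zero. Let $e_j$ equal $(1,j,\dots,j^{2k})$ in block $h(j)$ and zero elsewhere. Put $p_i(x)=2(x-i)^2-1$. Block $b$ of $e_y$ is the coefficient vector of the polynomial
$$-\sum_{S\subseteq y\cap h^{-1}(b),\ |S|\le k}\ \prod_{i\in S}p_i(x).$$
This encoding has order $k$, and all entries are integers with $O(k\log T)$ bits.

Write $g_y(j)=-\langle e_j,e_y\rangle$. Let $\sigma_l$ be the $l$-th elementary symmetric polynomial in the positive integers $p_i(j)$, where $i$ ranges over $y\setminus\{j\}$ with $h(i)=h(j)$. Since $p_j(j)=-1$, the sum telescopes when $j\in y$, and
$$g_y(j)=\begin{cases}\sigma_k,&j\in y,\\ 1+\sigma_1+\dots+\sigma_k,&j\notin y.\end{cases} \tag{3}$$
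Call a target *lost* if its bucket contains more than $k$ targets. By (3), $g_y$ is zero on the targets that are not lost, and it is a positive integer everywhere else.

Use (1) with $\alpha=1$ and let $C\to\infty$. The attention tends to the uniform distribution $s^\infty$ on the minimizers of $g_y$. Let $L$ be the number of lost targets. The quantity $q\|s^\infty-Y/q\|^2$ equals $L/(q-L)$ if $L<q$, and it is always at most $q+1$.

Fix $y$. A given target is lost with probability
$$\pi\le\binom{q-1}{k}B^{-k}\le(6eq/m)^k\le\tfrac14 .$$
Rehashing a target can decrease $L$ only if that target is lost, and then by at most $k+1$. Fact 3 gives $\mathrm{Var}\,L\le(k+1)^2q\pi$. By Chebyshev's inequality, $\Pr(L>q/2)\le16(k+1)^2\pi/q$. Hence
$$\mathbb E_h\,q\|s^\infty-Y/q\|^2\le2\pi+24(k+1)^2\pi\le100^k\pi\le(C_0q/m)^k. \tag{4}$$
Averaging over $y$ and choosing the best $h$ proves the upper bound. ∎

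**Remark.** For $k=1$, the coefficients of $p_i$ are a fixed linear function of $(1,i,i^2)$, and the term $S=\emptyset$ shifts all logits equally. So the literal sum $\sum_{i\in y}e_i$ attains the bound with a suitable $W$.

### C.2 Proof of Lemma 1

Fix $y$. Write $b_y=\sigma\omega$ with $\omega$ a unit vector, and put $P=I_d-\omega\omega^\top$ and $\xi=X^\top\omega$. The attention vector is $s_\xi=\mathrm{softmax}(\ell_y+\sigma\xi)$. Given $\xi$, the vectors $Px_j$ are independent $\mathcal N(0,P)$. If $V_1$ denotes the first $d$ columns of $V$, then
$$P(f-\mathrm{STS}_q)=\sum_j\Big(s_\xi(j)PV_1P-\frac{Y(j)}qP\Big)Px_j+(\text{a function of }\xi).$$
Let $\alpha=\operatorname{tr}(PV_1P)/(d-1)$. Every operator $A$ on $\omega^\perp$ satisfies $\|A\|_F^2\ge(\operatorname{tr}A)^2/(d-1)$. Since $(d-1)/d\ge1/2$, we obtain
$$\mathbb E_\xi\|q\alpha s_\xi-Y\|^2\le2q\,r(y).$$

If $\alpha\le0$, then $r(y)\ge1/2$, and any sufficiently large $t_y$ works.

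If $\alpha>0$, the symmetry of $\xi$ gives a value of $\xi$ with
$$\|q\alpha s_\xi-Y\|^2+\|q\alpha s_{-\xi}-Y\|^2\le4q\,r(y).$$
The entrywise geometric mean of $q\alpha s_\xi$ and $q\alpha s_{-\xi}$ has the form $e^{\ell_y-t_y\mathbf 1}$. Each of its entries lies between the corresponding entries of the two vectors. Its squared distance to $Y$ is therefore at most the sum above. ∎

Since $\phi(x)\le3(e^x-1)^2$, Lemma 1 implies
$$\frac1q\sum_{j\in y}\phi(F_y(j))\le12\,r(y),\qquad\sum_{j\notin y}e^{2F_y(j)}\le4q\,r(y). \tag{5}$$

### C.3 A transfer lemma for the truncated square

The next lemma turns an additive comparison of two coordinate sets into a multiplicative one, after a few coordinates are deleted.

**Lemma 2.** Let $\Omega,G\subseteq[T]$, $|\Omega|=n$, $\gamma\ge0$ and $\delta\in(0,1)$. Suppose $N_\Omega(v)\le N_G(v)+\gamma n$ for all $v\in\mathcal K$. Then there is $G'\subseteq\Omega$ with $|\Omega\setminus G'|\le(\gamma+2\delta)n$ and
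$$\Phi_{G'}(v)\le2\delta^{-3}\,\Phi_G(v)\quad\text{for all }v\in\mathcal K .$$

*Proof.* Start with $G'=\Omega$ and give each coordinate load zero. While some $v$ violates the desired inequality, do the following. Append $v$ to a list and add $\phi(v(j))$ to the load of each $j\in G'$. Repeat with the same $v$ until some load in $G'$ reaches $\delta^{-2}$, and then delete all such coordinates from $G'$. This happens after finitely many repetitions, because $\Phi_{G'}(v)>0$.

The process stops after at most $n$ rounds, and the inequality then holds. It remains to bound the number $n'$ of deleted coordinates.

Let $v_1,v_2,\dots$ be the list, with repetitions. No load exceeds $\delta^{-2}+1\le2\delta^{-2}$, and each $v_t$ violated the inequality when it was appended. Thus
$$\sum_t\Phi_G(v_t)\le\frac{\delta^3}2\cdot2\delta^{-2}n=\delta n .$$
Let $v=\sum_t\xi_tv_t\in\mathcal K$, with independent standard Gaussians $\xi_t$. For $j\in G$,
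$$\Pr(|v(j)|\ge1)\le\min\Big\{1,\sum_tv_t(j)^2\Big\}\le\sum_t\phi(v_t(j)),$$
so $\mathbb EN_G(v)\le\delta n$. At a deleted coordinate, $v(j)$ has variance at least $\delta^{-2}$, so $\Pr(|v(j)|\ge1)\ge1-\delta$. Taking expectations in the hypothesis gives $(1-\delta)n'\le(\delta+\gamma)n$. Since $n'\le n$, this yields $n'\le(\gamma+2\delta)n$. ∎

### C.4 The lower bound

Fix a model and put $R=\mathbb E_yr(y)$. We may assume $R\le10^{-4}$, since otherwise the bound holds for any $c_0\le10^{-4}$.

**Step 1: a grid of queries.** Let $p=\lfloor(q-1)/(k+1)\rfloor$. Since $k\le q-2$, we have $p\ge1$, and hence $q\le(p+1)(k+1)\le4kp$. Let $C_4=\max\{8,(64C_3)^2\}$, and let $n=Mp$ be the least multiple of $p$ with $n\ge C_4k^2m$. Then
$$n\le2C_4k^2m,\qquad8\le M\le8C_4k^3m/q .$$

With $C_1=5C_4$, there is room to choose the following disjoint sets uniformly at random:

- a set $y_0$ of size $q-(k+1)p\ge1$, with a marked element $a$;
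- blocks $A_s^i$ of size $p$, for $s\in[k+1]$ and $i\in[M]$.

Put $\Omega_s=\bigcup_iA_s^i$. For $\mathbf i\in[M]^{k+1}$, define $y(\mathbf i)$ as in (D3), and set
$$H(\mathbf i)=\ell_{y(\mathbf i)}-\ell_{y(\mathbf i)}(a)\mathbf 1=F_{y(\mathbf i)}-F_{y(\mathbf i)}(a)\mathbf 1 .$$
Then $H_{k+1}=0$.

**Step 2: choosing a good grid.** Let $\mathbf i$ be uniform, and let $J$ be independent and uniform in $\Omega_1$. Define three functions of the grid:
$$\kappa=\sum_{s=1}^k\kappa_s,\quad\text{where }\kappa_s=\frac1n\sup_{v\in\mathcal K}|N_{\Omega_s}(v)-N_{\Omega_{s+1}}(v)|,$$
$$\beta^2=\sum_{s=1}^{k+1}\mathbb E_{\mathbf i}\,\frac1p\Phi_{A_s^{i_s}}(H(\mathbf i)),\qquad\zeta=\Pr_{\mathbf i,J}\big(J\notin y(\mathbf i),\ |H(\mathbf i)(J)|<1\big).$$

Fact 1 gives $\mathbb E\kappa\le2C_3k\sqrt{m/n}\le1/32$.

Over the random grid, $y=y(\mathbf i)$ is a uniform query. Given $y$, the element $a$ is a uniform target, and so is a uniform element of $A_s^{i_s}$. By (5) and $\phi(u-v)\le2\phi(u)+2\phi(v)$, we get $\mathbb E\beta^2\le48(k+1)R\le96kR$.

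If $|H(\mathbf i)(J)|<1$, then $|F_y(a)|\ge1$ or $F_y(J)>-2$. Given $y$ and $J\notin y$, the position $J$ is a uniform non-target. So (5) gives $\mathbb E\zeta\le12R+4e^4qR/(T-q)\le231R$.

By Markov's inequality, we can fix a grid on which all three quantities are at most four times these bounds:
$$\kappa\le\tfrac18,\qquad\beta^2\le384kR,\qquad\zeta\le\tfrac18 .$$

**Step 3: deleting coordinates.** Put $\delta=1/(16k)$, $\Gamma=2\delta^{-3}$ and $G_{k+1}=\Omega_{k+1}$. For $s=k,\dots,1$, apply Lemma 2 to $\Omega_s$ and $G_{s+1}$ with $\gamma=\kappa_s+|\Omega_{s+1}\setminus G_{s+1}|/n$. This gives sets $G_s\subseteq\Omega_s$ with
$$\Phi_{G_s}(v)\le\Gamma\,\Phi_{G_{s+1}}(v)\quad(v\in\mathcal K),\qquad|\Omega_1\setminus G_1|\le(\kappa+2k\delta)n\le n/4. \tag{6}$$

**Step 4: removing one difference at a time.** Let $\mathbf i,\mathbf i'$ be independent and uniform, and let $J_s$ be uniform in $A_s^{i'_s}$. Put
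$$\rho_s=\big\|H_{s-1}(J_s)\,\mathbb 1\{J_s\in G_s\}\big\|_\phi .$$
The position $J_s$ is uniform in $\Omega_s$, and it is independent of $H_{s-1}$ by (D1). Hence $\rho_s^2=\frac1n\mathbb E\Phi_{G_s}(H_{s-1})$.

Now use $H_{s-1}=H'_{s-1}+H_s$. By (D2), each term of $H'_{s-1}(J_s)$ is $H$ at a uniform grid point, evaluated at a uniform target in that point's $s$-th block. Therefore $\|H'_{s-1}(J_s)\|_\phi\le2^{s-1}\beta$.

Given $\mathbf i,\mathbf i'$, the position $J_s$ takes each value with probability at most $1/p$. For $s\le k$, (6) then gives
$$\big\|H_s(J_s)\mathbb 1\{J_s\in G_s\}\big\|_\phi^2\le\frac1p\mathbb E\Phi_{G_s}(H_s)\le\frac\Gamma p\mathbb E\Phi_{G_{s+1}}(H_s)=\Gamma M\rho_{s+1}^2 .$$
Together with $H_{k+1}=0$, we obtain
$$\rho_s\le2^{s-1}\beta+\sqrt{\Gamma M}\,\rho_{s+1}\quad(s\le k),\qquad\rho_{k+1}\le2^k\beta .$$
Consequently $\rho_1\le\beta\sum_{s=0}^k(2\sqrt{\Gamma M})^s\le2\beta(4\Gamma M)^{k/2}$.

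**Step 5: conclusion.** With probability at least $1-\frac14-\frac1M-\zeta\ge\frac12$, we have both $J_1\in G_1$ and $|H(\mathbf i)(J_1)|\ge1$. Thus
$$\tfrac12\le\rho_1^2\le1536\,kR\,(4\Gamma M)^k .$$
Since $4\Gamma M=O(k^6m/q)$ and $k\le2^k$, Theorem 1 follows. ∎

## D Proof details in Section 3.3

### D.1 Two lemmas for the maximum norm

**Lemma 3.** Let $\nu\ge1$ be an integer and $D=\binom{m+\nu}{\nu}$. Every nonempty $U\subseteq[T]$ has a nonempty subset $\Omega$ with $|\Omega|\le D^2$ and $\|v\|_U\le D^{1/(2\nu)}\|v\|_\Omega$ for all $v\in\mathcal K$.

*Proof.* The entrywise powers $v^\nu$, restricted to $U$, span a space of dimension at most $D$. Apply Fact 2 to this space. ∎

By *extracting* a set, we mean applying Lemma 3 to the positions not yet used and then removing the resulting $\Omega$.

**Lemma 4.** Let $\Lambda\ge1$, and suppose $\|v\|_{\Omega_s}\le\Lambda\|v\|_{\Omega_{s+1}}$ for all $v\in\mathcal K$ and $s<n$. Let $H:\Omega_1\times\dots\times\Omega_n\to\mathcal K$ satisfy $|H(\mathbf i)(i_s)|\le\beta$ and $\|H_n\|_{[T]}\le\tau$ for all $\mathbf i,\mathbf i',s$. Then, for all $\mathbf i$,
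$$\|H(\mathbf i)\|_{\Omega_1}\le2(2\Lambda)^{n-1}\beta+\Lambda^{n-1}\tau .$$

*Proof.* Let $\rho_s=\max_{\mathbf i,\mathbf i'}\|H_{s-1}\|_{\Omega_s}$. Given $j\in\Omega_s$, (D1) lets us choose $i'_s=j$. Then (D2) gives $|H_{s-1}(j)|\le2^{s-1}\beta+|H_s(j)|$. Hence $\rho_s\le2^{s-1}\beta+\Lambda\rho_{s+1}$ for $s<n$, and $\rho_n\le2^{n-1}\beta+\tau$. Iterating proves the claim. ∎

We also record a consequence of Lemma 1 and the bound $|\log(1+x)|\le2|x|$ for $|x|\le1/2$. If $r(y)\le\epsilon\le1/(256q)$, then
$$\|F_y\|_y\le4\sqrt{q\epsilon}\le\tfrac14,\qquad\sum_{j\notin y}e^{2F_y(j)}\le\tfrac1{64}. \tag{7}$$
In particular, $F_y(j)<-2$ for $j\notin y$.

### D.2 Proof of Theorem 2

By (1), the loss can be made arbitrarily small whenever the maximizers of $E^\top e_y$ are exactly the targets, for every $y$.

**Orders $k\le q-2$.** One-hot positions with the summed query give $m_k^\star\le T$. For large $T$, Theorem 1 gives $R_k(\lfloor T/(C_1k^3)\rfloor)>0$.

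**Order $q$.** With $e_j=(j,\dots,j^{2q})$, a query can realize the logits $-\prod_{i\in y}(j-i)^2$ up to a common shift.

**Order $q-1$: upper bound.** Let $B=4q^2$ and $M=\lceil32q\log T\rceil$. A random map $[T]\to[B]$ fails to be injective on a given $q$-set with probability at most $1/8$. Take $M$ independent maps. By Hoeffding's inequality, more than $M/4$ of them fail on that set with probability at most $e^{-M/32}\le T^{-q}$. So there are maps $h_1,\dots,h_M$ of which at least $3M/4$ are injective on each $q$-set.

Let $e_j$ concatenate the one-hot vectors of $h_1(j),\dots,h_M(j)$. For a $(q-1)$-set $S$, define block $l$ of $u_S$ as minus the indicator of $[B]\setminus h_l(S)$ if $h_l$ is injective on $S$, and as zero otherwise. Then
$$\langle e_j,u_S\rangle=-\#\{l:|h_l(S\cup\{j\})|=q\}.$$
Take $e_y=\sum_{i\in y}u_{y\setminus\{i\}}$. For $j\in y$, only the term $i=j$ contributes to $\langle e_j,e_y\rangle$. All targets therefore share one logit, which is at least $-M$. For $j\notin y$, all $q$ terms contribute, and the logit is at most $-3qM/4<-M$. The width is $BM=O(q^3\log T)$.

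**Order $q-1$: lower bound.** Suppose $r(y)\le1/(256q)$ for all $y$. We show that
$$T\le(q-1)16^m+(1+4^{q+1})^{m+1}.$$
Assume otherwise. Lemma 3 with $\nu=m$ gives sets of size at most $16^m$ and a factor of at most $2$. Extract $\Omega_{q-1},\dots,\Omega_1$, in this order.

Evaluation at each remaining position is a linear functional of norm at most $2$ on the space $\mathcal K|_{\Omega_1}$ with the norm $\|\cdot\|_{\Omega_1}$. This space has dimension at most $m+1$, and more than $(1+4^{q+1})^{m+1}$ positions remain. By the volume bound for packings, two distinct remaining positions $a,b$ satisfy
$$|v(a)-v(b)|\le4^{-q}\|v\|_{\Omega_1}\quad\text{for all }v\in\mathcal K. \tag{8}$$

For $\mathbf i\in\Omega_1\times\dots\times\Omega_{q-1}$, put
$$H(\mathbf i)=F_{\{i_1,\dots,i_{q-1},a\}}-F_{\{i_1,\dots,i_{q-1},b\}} .$$
By (7), $|H(\mathbf i)(i_s)|\le1/2$, $H(\mathbf i)(a)\ge1$ and $H(\mathbf i)(b)\le0$. Let $\mu=\max_{\mathbf i}H(\mathbf i)(a)\ge1$.

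The vector $H_{q-1}$ is a $q$-fold difference of $F_y=\ell_y-t_y\mathbf 1$. By (D3), with $\{a,b\}$ as the last set, it is a multiple of $\mathbf 1$. Evaluating it at $a$ gives $\|H_{q-1}\|_{[T]}\le2^{q-1}\mu$. Lemma 4 now yields
$$\|H(\mathbf i)\|_{\Omega_1}\le4^{q-2}+2^{q-2}\cdot2^{q-1}\mu\le4^{q-1}\mu .$$
At a maximizing $\mathbf i$, (8) gives $\mu\le H(\mathbf i)(a)-H(\mathbf i)(b)\le\mu/4$, a contradiction. ∎

## E Proof details in Section 3.4

**Upper bound.** By Hoeffding's inequality and a union bound, there are $e_j\in\{\pm m^{-1/2}\}^m$ with $|\langle e_i,e_j\rangle|\le\sqrt{5\log T/m}$ for all $i\ne j$. Put $\delta=q\sqrt{5\log T/m}$ and $C=3k\log T$. We may assume $\delta\le1/4$ and $C\delta^k\le1$, since otherwise the claimed bound exceeds $1$ for a suitable $C_q$.

The matrix $A=I-E_y^\top E_y$ has zero diagonal and absolute row sums at most $\delta$. Each term in the expansion of $E_yA^s\mathbf 1$ involves at most $s+1$ targets, so (2) has order $k$. Moreover,
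$$E_y^\top e_y=\mathbf 1-A^k\mathbf 1,\qquad|\langle e_j,e_y\rangle|\le\frac\delta{1-\delta}\le\frac13\quad(j\notin y).$$
The unnormalized attention vector $w=\exp(C(E^\top e_y-\mathbf 1))$ therefore satisfies
$$\|w-Y\|_1\le2qC\delta^k+T^{1-2k}\le(2qC+1)\delta^k .$$
Since $\big\|w/\|w\|_1-Y/q\big\|_1\le2\|w-Y\|_1/q$, formula (1) with $\alpha=1$ gives $r(y)=O_q(\delta^{2k}\log^2T)$ for every $y$.

**Lower bound.** Let $\epsilon=\max_yr(y)$. We may assume $\epsilon\le1/(256q)$. Choose $\nu=\lfloor\log T/(4\log(m+1))\rfloor$, which is at least $1$ for large $T$. In Lemma 3 we then have $D\le(m+1)^\nu\le T^{1/4}$, and $\Lambda=D^{1/(2\nu)}$ satisfies
$$\Lambda^2\le e(1+m/\nu)=O\Big(\frac{m\log m}{\log T}\Big).$$

Set aside a set $y_0$ of $q-k-1\ge1$ positions, and choose $a\in y_0$. Extract $\Omega_{k+1},\dots,\Omega_2$, in this order, each of size at most $\sqrt T$. Let $\Omega_1$ consist of all remaining positions.

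For $\mathbf i\in\Omega_1\times\dots\times\Omega_{k+1}$, let $y=y_0\cup\{i_1,\dots,i_{k+1}\}$ and $H(\mathbf i)=F_y-F_y(a)\mathbf 1$. By (7) and (D3), Lemma 4 applies with $\beta=8\sqrt{q\epsilon}$ and $\tau=0$.

For large $T$ we have $|\Omega_1\setminus y|\ge T/2$. By (7), some $j\in\Omega_1\setminus y$ has $e^{2F_y(j)}\le1/(32T)$, and hence $|H(\mathbf i)(j)|\ge\frac12\log T$. Therefore
$$\tfrac12\log T\le16\sqrt{q\epsilon}\,(2\Lambda)^k .$$
Squaring and substituting the bound on $\Lambda^2$ proves Theorem 3. ∎

## F Proof details in Section 3.5

**Reduction to two scalars.** We use symmetry, following the idea of [2]. Let $U=\mathrm{diag}(U_1,U_2)$, with $U_1$ orthogonal and $U_2$ a signed permutation. The map $(W,V)\mapsto(U^\top WU,U_1^\top VU)$ is an isometry that preserves $\mathcal L$. So GD from zero stays in the common fixed space of these maps, where $W=\mathrm{diag}(aI_d,CI_m)$ and $V=[\alpha I_d\ \ 0]$. Since $x_{\rm query}=0$, the scalar $a$ stays zero.

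Put $\tau=\lambda C$ and $s(\tau)=\mathrm{softmax}(-\tau g_y)$, with $g_y$ as in (3). By (1), the updates are
$$\alpha_{t+1}=\alpha_t+\eta\,\mathbb E\big[\langle s,Y\rangle/q-\alpha_t\|s\|^2\big],\qquad\tau_{t+1}=\tau_t-\frac{\eta d\lambda^2}m\alpha_t\,\mathbb E\langle\alpha_ts-Y/q,\,s'\rangle,$$
where $s$ and its derivative $s'$ are evaluated at $\tau_t$. In particular, $0\le\alpha_t\le\eta t$.

**The first two steps.** We have $\tau_1=0$, $\alpha_1=\eta/T$ and $\alpha_2\in[0,1]$. Let $\bar g_+$ and $\bar g_-$ be the means of $g_y$ over targets and non-targets. Then
$$\tau_2=\frac{\eta^2d\lambda^2}{mT^2}\cdot\frac{T-q}T\,\mathbb E[\bar g_--\bar g_+].$$
For a $(q-1)$-set $S$ and distinct $i,j\notin S$, formula (3) gives $g_{S\cup\{i\}}(j)\ge1+g_{S\cup\{j\}}(j)$. Averaging over $S,i,j$ shows $\mathbb E[\bar g_--\bar g_+]\ge1$. Hence
$$\tau_2\ge\frac{\eta^2d\lambda^2}{2mT^2}\ge C_2^2\log(Tt_*/\epsilon).$$

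**Attention stays saturated.** Since $g_y$ is integer-valued, for $\tau\ge1$ we have
$$\|s(\tau)-s^\infty\|_1\le2Te^{-\tau},\qquad\|s'(\tau)\|_1\le2\langle s(\tau),\,g_y-(\min g_y)\mathbf 1\rangle\le2Te^{-\tau}.$$
Thus $|\tau_{t+1}-\tau_t|\le8T^3t^2\tau_2e^{-\tau_t}$ whenever $\tau_t\ge1$. For large enough $C_2$ we have $8T^3t_*^3e^{-\tau_2/2}\le1/2$, and induction gives $\tau_t\ge\tau_2/2$ for $2\le t\le t_*$. At these times the attention is within $\theta=2Te^{-\tau_2/2}$ of $s^\infty$ in $\ell_1$.

**The value matrix converges.** Let $\Psi(\alpha)=q\,\mathbb E\|\alpha s^\infty-Y/q\|^2$ and $Q=\mathbb E\|s^\infty\|^2\le1$. By (4), $\Psi(1)\le\epsilon\le1/4$. The triangle inequality then gives $Q\ge1/(4q)$. Convexity and $\Psi(0)=1$ give $\Psi(\alpha_2)\le1$.

Let $\bar\alpha_t$ start from $\bar\alpha_2=\alpha_2$ and follow the update for $\alpha_t$ with $s^\infty$ in place of $s$. This is GD on the quadratic $\Psi/(2q)$, so
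$$\Psi(\bar\alpha_{t_*})\le\min\Psi+(1-\eta Q)^{2(t_*-2)}\le2\epsilon .$$
Step $t$ increases $|\alpha_t-\bar\alpha_t|$ by at most $(1+2t)\theta$, so $|\alpha_{t_*}-\bar\alpha_{t_*}|\le3t_*^2\theta$. The square root of the expected relative loss at time $t_*$ is therefore at most $\sqrt{2\epsilon}+4\sqrt q\,t_*^2\theta$. For large enough $C_2$, this is at most $\sqrt{3\epsilon}$, which proves Theorem 4. ∎
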